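\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal constants in the upper and lower bounds for the Bregman divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal asymptotic constants in the Xu--Roach inequalities, in the form given by Sprung. In every Banach space $\X$, the Bregman divergence of $\frac1p\norm{\cdot}^p$ from a unit vector to a point at distance $\tau\to0$ lies between $\min\{2,4(p-1)\}\,\delta_\X((1-o(1))\tau)$ and $(\max\{2,p-1\}+o(1))\,\rho_\X(\tau)$. Both constants are best possible for every $p>1$. For spaces that are not $2$-convex we find the best constant in front of $\delta_\X(\lambda\tau)$ for every $\lambda$. If the upper bound is required to hold uniformly in $\X$, the best asymptotic constant is $p-1+\frac1{p-1}$ for $p\ge30$.
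\end{abstract}

\section{Introduction}

When iterative or regularization methods are moved from a Hilbert space to a Banach space $\X$, the squared distance is usually replaced by the Bregman divergence
\[
 \Delta^\xi(y,x)=\F(y)-\F(x)-\xi(y-x),\qquad \xi\in\partial\F(x),
\]
of $\F=\frac1p\norm{\cdot}^p$, $p>1$. The inequalities of Xu and Roach \cite{XR} relate it to the norm through the moduli of smoothness and convexity $\rho_\X$ and $\delta_\X$. Let $\rho_\F(\tau)$ and $\delta_\F(\tau)$ be the supremum and the infimum of $\Delta^\xi(y,x)$ over $\norm x=1$, $\xi\in\partial\F(x)$ and $\norm{y-x}=\tau$. The main theorem of Sprung \cite[Theorem 4.1]{Sp} states that for small $\tau$
\begin{equation}\label{eq:sprung}
 \rho_\F(\tau)\le C\rho_\X(\tau),\qquad \delta_\F(\tau)\ge C'\delta_\X(\tau/C').
\end{equation}
It also contains two converses, one with an additive error $O(\tau^2)$ and one qualitative. By \cite[Remark 4.2]{Sp}, as $\tau\to0$ one can let $C$ tend to $p+1$ if $\X$ is $2$-smooth and to $2$ otherwise. The number $C'$ is the corresponding constant for $\X^*$ and the conjugate exponent $p'$. Thus $\delta_\X$ is evaluated at $\tau/2$ at best, which can cost an unbounded factor.

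We show that the best constants in \eqref{eq:sprung} that work near $0$ in every space are, as infima,
\[
 C=\max\{2,p-1\},\qquad C'=\max\Big\{1,\frac1{4(p-1)}\Big\}.
\]
In fact $\delta_\F(\tau)\ge\min\{2,4(p-1)\}\,\delta_\X(\lambda\tau)$ holds near $0$ for every $\lambda<1$, whereas for $\lambda=1$ no positive constant works in all spaces. For spaces that are not $2$-convex we compute the best constant for each $\lambda$. At $\lambda=1/2$ it is $12$, where \cite{Sp} has $2$. We also give both converses in a sharp form.

Sharp constants are known in particular spaces: see \cite{Xu} for $L^p$, \cite{BCL} for Schatten classes and \cite{XZ} for noncommutative $L^p$. For general spaces G.~Ivanov \cite{Iv} compared the deviation of the sphere from a supporting hyperplane with $\rho_\X$ and $\delta_\X$, up to factors of $2$ in their arguments. We know of no earlier determination of the best constants in \eqref{eq:sprung}.

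Our approach is to split the divergence into a radial and a tangential part. In a $2$-smooth space both have order $\tau^2$, and bounding them separately does not give the best constant. We prove a Pythagorean inequality which bounds them jointly. It is a quantitative form of the known fact that a plane with an almost Hilbertian modulus is almost Euclidean; for estimates of that kind in terms of the Banach--Mazur distance see \cite{IT,Ni} and their references. Lower bounds in $2$-convex spaces then follow by conjugation, as in \cite{Za,Sp}. In the remaining spaces conjugation loses too much, and we solve an extremal problem for convex functions of one variable instead.

Section \ref{sec:tools} fixes notation and collects known facts. Section \ref{sec:moduli} contains the geometric estimates. In Section \ref{sec:powers} we apply them to $\F$ and construct extremal spaces.

\section{Preliminaries from convex analysis}\label{sec:tools}

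Throughout, $\X$ is a real Banach space of dimension at least $2$ with unit sphere $S_\X$. We fix $p>1$ and write $m=p-1$. The moduli of $\X$ are
\begin{align*}
 \rho_\X(\tau)&=\sup\{\tfrac12(\norm{x+\tau y}+\norm{x-\tau y})-1: x,y\in S_\X\},\\
 \delta_\X(\eps)&=\inf\{1-\tfrac12\norm{x+y}: x,y\in S_\X,\ \norm{x-y}=\eps\}.
\end{align*}
The space is \emph{$2$-smooth} if $\sup\rho_\X(\tau)/\tau^2<\infty$ and \emph{$2$-convex} if $\inf\delta_\X(\eps)/\eps^2>0$. The following facts are classical; see \cite[Section 1.e]{LT}, \cite{Fi} and \cite[Chapter 5]{GK}.

\begin{lem}\label{lem:known}
\begin{enumerate}
\item $\rho_\X$ is convex, $\rho_\X(\tau)\ge\sqrt{1+\tau^2}-1$ and $\delta_\X(\eps)\le1-\sqrt{1-\eps^2/4}$, with equality in Hilbert spaces.
\item The infimum defining $\delta_\X$ may be taken over $\norm x,\norm y\le1$, $\norm{x-y}\ge\eps$. The function $\delta_\X$ is nondecreasing, and continuous on $[0,2)$.
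\item $\rho_{\X^*}(t)=\sup_{0\le\eps\le2}(t\eps/2-\delta_\X(\eps))$. In particular the dual of a $2$-convex space is $2$-smooth.
\item There is a constant $c$ with $\delta_\X(\eps)/\eps^2\le c\,\delta_\X(\eta)/\eta^2$ for $0<\eps\le\eta\le2$. Hence $\delta_\X(\eps)=o(\eps^2)$ if $\X$ is not $2$-convex.
\item For $2\le q<\infty$ one has $\rho_{\ell_q}(\tau)\sim(q-1)\tau^2/2$ as $\tau\to0$.
\end{enumerate}
\end{lem}

For $x\in S_\X$ the subdifferential $\partial\F(x)$ is $J(x)=\{\xi\in S_{\X^*}:\xi(x)=1\}$. If this set has only one element, we call it $j(x)$. For $\xi\in J(x)$ we have
\begin{equation}\label{eq:split}
 \Delta^\xi(y,x)=D(\norm y)+N^\xi(y),
\end{equation}
where
\[
 D(r)=\frac{r^p-1}p-(r-1),\qquad N^\xi(y)=\norm y-\xi(y).
\]
Both terms are nonnegative, $N^\xi$ is positively homogeneous, and $D(1+u)=\frac m2u^2+O(|u|^3)$. Moreover
\begin{equation}\label{eq:sym}
 N^\xi(x+h)+N^\xi(x-h)=\norm{x+h}+\norm{x-h}-2\le2\rho_\X(\norm h).
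\end{equation}
As in \cite{Sp}, this gives
\begin{equation}\label{eq:crude}
 \rho_\F(\tau)\le2\rho_\X(\tau)+\tfrac m2\tau^2+O(\tau^3)
\end{equation}
uniformly in $\X$. Finally, $\delta_\F$ is nondecreasing, because $\Delta^\xi(\cdot,x)$ is convex with its minimum at $x$.

\section{Estimates from the moduli of smoothness and convexity}\label{sec:moduli}

We first turn the behaviour of $\rho_\X$ at $0$ into a pointwise estimate. For later use we allow the norm to vary.

\begin{lem}\label{lem:second}
Let $\norm\cdot_k$ be norms on $\X$ that converge pointwise to $\norm\cdot$, with moduli of smoothness $\rho_k$. Suppose that $\tau_k\to0$ and $2\rho_k(\tau_k)/\tau_k^2\to K<\infty$. Then
\begin{equation}\label{eq:K}
 N^\xi(x+h)\le\frac{K\dist(h,\R x)^2}{2(1-3\norm h)}\qquad\text{for } x\in S_\X,\ \xi\in J(x),\ \norm h<\tfrac13.
\end{equation}
\end{lem}

\begin{proof}
Let $0<\norm z<1$ and $0<r<1-\norm z$. The functions $\nu_k(t)=\norm{x+tz}_k$ converge locally uniformly to $\nu(t)=\norm{x+tz}$. For large $k$ they exceed $r$ on a fixed open interval containing $[-1,1]$. On this interval, with $\sigma_k=r\tau_k/\norm z_k$, the convexity of $\rho_k$ gives
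\[
 \nu_k(t+\sigma_k)+\nu_k(t-\sigma_k)-2\nu_k(t)\le2\nu_k(t)\rho_k\Big(\frac{r\tau_k}{\nu_k(t)}\Big)\le2r\rho_k(\tau_k).
\]
Dividing by $\sigma_k^2$ and passing to the limit, we get $0\le\nu''\le K\norm z^2/r$ in the sense of distributions. So $\nu$ is differentiable, $\nu'(0)=\xi(z)$, and $N^\xi(x+z)\le K\norm z^2/(2-2\norm z)$.

Now write $h=vx+z$ with $\norm z=\dist(h,\R x)\le\norm h$. Then $|v|\le2\norm h$, and \eqref{eq:K} follows from $N^\xi(x+h)=(1+v)N^\xi(x+z/(1+v))$.
\end{proof}

By the identity in \eqref{eq:sym}, the estimate \eqref{eq:K} implies $\limsup_{\tau\to0}2\rho_\X(\tau)/\tau^2\le K$. Taking $\norm\cdot_k=\norm\cdot$, we see that
\[
 K(\X):=\lim_{\tau\to0}\frac{2\rho_\X(\tau)}{\tau^2}\in[1,\infty]
\]
exists, and that \eqref{eq:K} holds with $K=K(\X)$ if $\X$ is $2$-smooth.

In the next two statements we assume \eqref{eq:K} for some $K\in[1,\infty)$. The norm is then differentiable away from $0$. For $x\in S_\X$ and $y\in\X$ we put
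\[
 a=a(x,y)=j(x)(y),\qquad s=s(x,y)=\dist(y,\R x).
\]
For unit vectors these act as a cosine and a sine; the latter is studied in \cite{BMT}. Since \eqref{eq:K} passes to subspaces, we may and do assume $\dim\X=2$ in both proofs.

\begin{lem}\label{lem:inner}
For all $x\in S_\X$ and $y\in\X$ we have $\norm y^2\le a^2+(2K-1)s^2$.
\end{lem}

\begin{proof}
Let $T$ be the supremum of $(1-a^2)/s^2$ over linearly independent $x,y\in S_\X$, and suppose that $T>2K-1$. After a change of sign of $y$ we have $\norm{y-x}\le2s$. For $s<1/6$, \eqref{eq:K} with $h=y-x$ then gives $1-a^2\le2(1-a)\le Ks^2/(1-6s)$. Since $T>K$, compactness shows that $T$ is finite and attained. Fix $x,y\in S_\X$ with $a\ge0$, $s>0$ and $a^2+Ts^2=1$. By the definition of $T$,
\begin{equation}\label{eq:T}
 \norm{y'}^2\le a(x',y')^2+Ts(x',y')^2\qquad\text{for all }x'\in S_\X,\ y'\in\X.
\end{equation}
Write $y=vx+sy_0$ with $y_0\in S_\X$. As $v$ minimizes $\norm{y-vx}$, we have $j(y_0)(x)=0$.

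We first vary $x$. Let $z=y-ax$, $\nu(t)=\norm{x+tz}$ and $x_t=(x+tz)/\nu(t)$. By \eqref{eq:K}, $1\le\nu(t)\le1+(K+o(1))s^2t^2/2$. Since $\nu$ is convex, it follows that $\nu'(t)=O(t)$, that $\nu'(t)\le0$ for $t<0$, and that $\liminf_{t\downarrow0}\nu'(t)/t\le Ks^2$. We have $j(x_t)(z)=\nu'(t)$, $j(x_t)(x)=\nu(t)-t\nu'(t)$ and $j(y_0)(z)=s$. Therefore
\[
 a(x_t,y)=a+\nu'(t)+o(t),\qquad s(x_t,y)\le\norm{sy_0-vtz}=s-vst+o(t).
\]
Now \eqref{eq:T} for $(x_t,y)$ yields $Ts^2vt\le a\nu'(t)+o(t)$. Using both signs of $t$, we obtain
\begin{equation}\label{eq:v}
 0\le Tv\le Ka.
\end{equation}

Next we use \eqref{eq:T} with $x'=y_0$. It gives $\norm{\alpha y_0+\beta x}^2\le\alpha^2+T\beta^2$ for all $\alpha,\beta\in\R$. The choice $(\alpha,\beta)=(s,v)$ yields $a^2+Ts^2\le s^2+Tv^2$. Let $c=j(x)(y_0)=(a-v)/s$. Choosing $(\alpha,\beta)=(c,1/T)$ and applying $j(x)$ yields $c^2+1/T\le1$. Together,
\[
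 T(a-v)^2\le(T-1)s^2\le Tv^2-a^2.
\]
The middle term is positive, so $v\ne0$, and $a>0$ by \eqref{eq:v}. Comparing the outer terms gives $(T+1)a^2\le2Tav\le2Ka^2$. This contradicts $T>2K-1$.
\end{proof}

The lemma places an ellipse inside the unit disc. What we need is an ellipse around it. The first inequality below is the source of the constant $\max\{2,p-1\}$. The second is used only in Proposition \ref{prop:uniform}.

\begin{prop}\label{prop:outer}
For all $x,y\in S_\X$ we have
\begin{align}
 2a^2+Ks^2&\le2K,\label{eq:outer}\\
 a^2+s^2&\le1+4(K-1)(2K+1)|a|s.\label{eq:linear}
\end{align}
\end{prop}

\begin{proof}
Put $\eps=K-1$ and $T=2K-1$. Fix $x$, let $f=j(x)$, and let $g\in S_{\X^*}$ vanish at $x$. Then $s(x,\cdot)=|g|$, and Lemma \ref{lem:inner} says that $\norm\cdot^2\le f^2+Tg^2$. Testing on the vector at which $(f,g)=(\alpha,\beta/T)$, we get $\norm{\alpha f+\beta g}^2\ge\alpha^2+\beta^2/T$. The same holds at every point of the sphere, so
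\begin{equation}\label{eq:dual}
 \norm{\alpha j(u)+\zeta}^2\ge\alpha^2+\norm\zeta^2/T\qquad\text{if } u\in S_\X,\ \zeta\in\X^*,\ \zeta(u)=0.
\end{equation}

\emph{Proof of \eqref{eq:outer}.} Let $y$ maximize $\frac2Kf^2+g^2$ on $S_\X$, and suppose that the maximum $\Lambda$ exceeds $2$. Choose the sign of $g$ so that $g(y)=s$. Both $a$ and $s$ are nonzero, and the first order condition reads $\Lambda j(y)=\frac2Kaf+sg$. The functional $\zeta=ag-sf$ vanishes at $y$, and
\begin{equation}\label{eq:fg}
 f=a\,j(y)-\frac s\Lambda\zeta,\qquad g=s\,j(y)+\frac{2a}{K\Lambda}\zeta.
\end{equation}
Let $P=2a^2/(K\Lambda)$ and $Q=s^2/\Lambda$, so that $P+Q=1$. By \eqref{eq:dual} at $x$,
\[
 \frac{\norm\zeta^2}\Lambda\ge d:=Q+\frac{KP}{2T}.
\]
Apply \eqref{eq:dual} at $y$ to the two unit functionals in \eqref{eq:fg}. Since $\Lambda>2$, we get
\[
 1>KP+\frac{Qd}T,\qquad 1>2Q+\frac{2Pd}{KT}.
\]
Put $w=TQ/P>0$. Then $P=\frac T{T+w}$, $Q=\frac w{T+w}$ and $d=\frac{w+K/2}{T+w}$. As $T^2-1=4K\eps$, the two inequalities become
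\begin{align*}
 H(w)&:=T(T+w)(w-\eps T)-w(w+K/2)>0,\\
 G(w)&:=w^2+2w/K-4K\eps<0.
\end{align*}
The second one forces $\eps>0$. At $w_0=2K\eps$ one computes
\[
 G(w_0)=4(K+1)\eps^3,\qquad H(w_0)=\eps^3.
\]
Hence $w<w_0$, and
\[
 w_0-w=\frac{G(w_0)-G(w)}{w_0+w+2/K}>\frac{4(K+1)\eps^3}{T^2+1}\ge\frac{2(K+1)\eps^3}{T^2}.
\]
On the other hand, $H$ is convex and $H(0)=-\eps T^3$. So
\[
 0<w_0H(w)\le w\eps^3-(w_0-w)\eps T^3,
\]
which gives $w_0-w<2K\eps^3/T^3$. The two bounds on $w_0-w$ are incompatible.

\emph{Proof of \eqref{eq:linear}.} Let $y\in S_\X$ be arbitrary, and choose $z\in S_\X$ with $j(y)(z)=0$. By \eqref{eq:dual} at $y$, each $e\in S_{\X^*}$ satisfies $e(z)^2\le T(1-e(y)^2)$. Thus $1\le f(z)^2+Tg(z)^2\le T(1-a^2)+T^2(1-s^2)$, and so
\[
 a^2+Ks^2\le a^2+Ts^2\le\sigma:=1+T-1/T.
\]
This holds for all pairs of unit vectors. Together with \eqref{eq:K} it gives, for all $u,v\in\X$,
\[
 \limsup_{t\to0}\frac{\norm{u+tv}^2+\norm{u-tv}^2-2\norm u^2}{2t^2}\le\sigma\norm v^2\le\sigma T\big(f(v)^2+g(v)^2\big).
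\]
So the continuous function $V=\sigma T(f^2+g^2)-\norm\cdot^2$ has a nonnegative lower second symmetric derivative along every line, and is therefore convex. It is also nonnegative, even and $2$-homogeneous, so $\sqrt V$ is a seminorm. Let $x'$ satisfy $f(x')=0$ and $g(x')=1$. Then $y=ax\pm sx'$, and $V(x),V(x')\le\sigma T-1$. Hence
\[
 \sigma T(a^2+s^2)-1=V(y)\le(\sigma T-1)(|a|+s)^2.
\]
This is \eqref{eq:linear}, because $\sigma T-1=2(K-1)(2K+1)$.
\end{proof}

We now turn to convexity, where the following function gives the best constants.

\begin{defi}
For $0<\lambda\le1$ let
\[
 \Theta(\lambda)=\frac{n(n-1)}{n\lambda-1},\qquad n=\lfloor2/\lambda\rfloor.
\]
\end{defi}

The function $\Theta$ is continuous and decreasing, with $\Theta(2/n)=n(n-1)$. In particular $\Theta(1)=2$ and $\Theta(1/2)=12$. Also $\Theta(\lambda)\ge2/\lambda^2$, since $n(n-1)\lambda^2-2n\lambda+2$ has nonpositive discriminant for $n\ge2$.

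\begin{lem}\label{lem:1d}
Let $0<\lambda\le1$, and let $\varphi$ be convex and Lipschitz on $[0,L]$ with
\[
 \tfrac12\big(\varphi(u)+\varphi(u+\lambda L)\big)-\varphi(u+\lambda L/2)\ge d\qquad\text{for }0\le u\le(1-\lambda)L.
\]
Then $\varphi(L)-\varphi(0)-L\varphi'_+(0)\ge\Theta(\lambda)d$. There is a finite sum $\varphi(u)=\sum c_i|u-u_i|$, with $c_i>0$ and $0<u_i<L$, for which all these inequalities are equalities with $d=1$.
\end{lem}

\begin{proof}
Rescale so that $L=2/\lambda=n+\theta$ with $0\le\theta<1$. Then $\Theta(\lambda)=n(n-1)\frac{n+\theta}{n-\theta}$. Let $\mu$ be the measure $\varphi''$ on $(0,L)$, and let $\chi(u)=(1-|u|)_+$. The hypothesis says that
\begin{equation}\label{eq:hat}
 \int\chi(u-v)\,d\mu(u)\ge2d\qquad\text{for }1\le v\le L-1,
\end{equation}
and the quantity to be estimated is $\int(L-u)\,d\mu(u)$. On $[0,L]$ define
\begin{align*}
 \psi_1(u)&=\sum_{k=1}^{n-1}(n-k)\chi(u-k)=\min\{(n-1)u,\ (n-u)_+\},\\
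 \psi_2(u)&=\sum_{k=1}^{n-1}k\,\chi(u-k-\theta)=\min\{(n-1)(L-u),\ (u-\theta)_+\}.
\end{align*}
We claim that $n\psi_1(u)+\theta\psi_2(u)\le(n-\theta)(L-u)$. On $[\theta,n]$ the left side is at most $n(n-u)+\theta(u-\theta)$, which equals the right side. On $[0,\theta]$ it is at most $n(n-1)$, while the right side is at least $n(n-\theta)$. On $[n,L]$ the claim follows from $\theta(n-1)\le n-\theta$. Integrating and using \eqref{eq:hat}, we get
\[
 (n-\theta)\int(L-u)\,d\mu(u)\ge(n+\theta)n(n-1)d.
\]

For equality, let $\mu$ have mass $\frac{2(n-k)}{n-\theta}$ at $k$ and mass $\frac{2k}{n-\theta}$ at $k+\theta$, for $k=1,\dots,n-1$. Take $\varphi(u)=\frac12\int|u-v|\,d\mu(v)$. The left side of \eqref{eq:hat} is then $2(\psi_1+\psi_2)(v)/(n-\theta)=2$. The measure $\mu$ is symmetric about $L/2$ with total mass $2n(n-1)/(n-\theta)$, so $\int(L-u)\,d\mu=\Theta(\lambda)$.
\end{proof}

\begin{prop}\label{prop:chord}
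Let $x,y\in S_\X$, $\xi\in J(x)$, $L=\norm{y-x}$ and $N=N^\xi(y)<1$. If $0<\eps\le L-N$, then
\[
 N\ge(1-N)\,\Theta\Big(\frac{\eps+N}L\Big)\,\delta_\X(\eps).
\]
\end{prop}

\begin{proof}
Let $\varphi(u)=\norm{x+u(y-x)/L}$. Testing with $\xi$ shows that $1-N\le\varphi\le1$ on $[0,L]$ and that $\varphi'_+(0)\ge-N/L$. Hence $\varphi(L)-\varphi(0)-L\varphi'_+(0)\le N$.

Let $P,Q\in[x,y]$ be at distance $\eps+N$, with $r=\norm P\le\norm Q$, and put $Q'=rQ/\norm Q$. Then $\norm{Q-Q'}=\norm Q-r\le N$, so $\norm{P-Q'}\ge\eps\ge r\eps$. It follows that $\norm{P+Q}\le2r(1-\delta_\X(\eps))+\norm Q-r$, that is,
\[
 \tfrac12\big(\norm P+\norm Q-\norm{P+Q}\big)\ge r\delta_\X(\eps)\ge(1-N)\delta_\X(\eps).
\]
Now apply Lemma \ref{lem:1d}.
\end{proof}

\section{Optimal bounds for norm powers}\label{sec:powers}

We can now state the main result. All asymptotic notation refers to $\tau\to0$.

\begin{thm}\label{thm:main}
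Let $p>1$ and $\F=\frac1p\norm\cdot^p$. In every Banach space $\X$ of dimension at least $2$ the following hold.
\begin{enumerate}
\item We have
\[
 \rho_\F(\tau)\le\big(\max\{2,p-1\}+o(1)\big)\rho_\X(\tau).
\]
If $\X$ is $2$-smooth, the constant may be replaced by $\max\{\frac{p+1}2,p-1\}$.
\item We have $\rho_\X(\tau)\le\rho_\F(\tau)$ for all $\tau>0$.
\item For every $\lambda\in(0,1)$ there is $\bar\tau>0$ such that
\begin{equation}\label{eq:lower}
 \delta_\F(\tau)\ge\min\{2,4(p-1)\}\,\delta_\X(\lambda\tau)\qquad\text{for }\tau\le\bar\tau.
\end{equation}
More precisely, $\delta_\F(\tau)\ge(c-o(1))\delta_\X(\lambda\tau)$ holds with $c=\min\{2,4(p-1)\}/\lambda^2$. If $\X$ is not $2$-convex, it holds with $c=\Theta(\lambda)$.
\item For $0<\tau\le1$ we have
\[
 \delta_\X(2\tau)\ge1-(1+p\,\delta_\F(\tau))^{-1/p}=(1-o(1))\,\delta_\F(\tau).
\]
\end{enumerate}
For every $p>1$ these bounds are optimal over the class of all Banach spaces, in the following sense. The constant $\max\{2,p-1\}$ cannot be lowered. No larger constant works in \eqref{eq:lower} for all $\lambda<1$, and no positive constant works for any $\lambda\ge1$. For each $\lambda<1$, $\Theta(\lambda)$ is the best constant for spaces that are not $2$-convex. The factor $1$ in front of $\rho_\F$ in Claim 2 and of $\delta_\F$ in Claim 4 cannot be improved.
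\end{thm}

\begin{proof}[Proof of the inequalities]
\emph{Claim} 1: If $K(\X)=\infty$, use \eqref{eq:crude}. Otherwise let $K=K(\X)$. By \eqref{eq:split} and \eqref{eq:K}, uniformly in $x,y\in S_\X$,
\[
 \Delta^{j(x)}(x+\tau y,x)\le\tfrac12(ma^2+Ks^2)\tau^2+O(\tau^3).
\]
The bracket is at most $m+K$. By \eqref{eq:outer} it is also at most $K(m(1-s^2/2)+s^2)$, where $0\le s\le1$. Therefore
\begin{equation}\label{eq:gamma}
 \limsup_{\tau\to0}\frac{\rho_\F(\tau)}{\rho_\X(\tau)}\le\gamma(m,K):=\min\Big\{1+\frac mK,\ \max\Big\{1+\frac m2,\,m\Big\}\Big\}.
\end{equation}
Since $\gamma(m,K)\le\max\{2,m\}$, both assertions follow.

\emph{Claim} 2: This follows from $\Delta^\xi(y,x)\ge N^\xi(y)$ and the identity in \eqref{eq:sym}.

\emph{Claim} 3: It suffices to prove the more precise statement. Suppose first that $\X$ is not $2$-convex, and let $0<c<\Theta(\lambda)$. Assume that along a sequence $\tau\to0$ there are $x\in S_\X$, $\xi\in J(x)$ and $y$ with $\norm{y-x}=\tau$ and $\Delta^\xi(y,x)<c\,\delta_\X(\lambda\tau)$. By Lemma \ref{lem:known}(4), both terms in \eqref{eq:split} are $o(\tau^2)$. So $\norm y=1+o(\tau)$, and $\hat y=y/\norm y$ satisfies $\norm{\hat y-x}\sim\tau$ and $N^\xi(\hat y)=o(\tau^2)$. Proposition \ref{prop:chord} with $\eps=\lambda\tau$ gives
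\[
 \Delta^\xi(y,x)\ge\norm yN^\xi(\hat y)\ge(\Theta(\lambda)-o(1))\,\delta_\X(\lambda\tau),
\]
a contradiction. As $\Theta(\lambda)\ge2/\lambda^2$, this case is complete.

Now let $\X$ be $2$-convex, and put $K=K(\X^*)<\infty$. We check that
\begin{equation}\label{eq:deltaK}
 \delta_\X(\eps)\sim\frac{\eps^2}{8K}\qquad(\eps\to0).
\end{equation}
Lemma \ref{lem:known}(3) with $t=\eps/(2K)$ gives the lower estimate. For small $t$ it also provides $\eps_t$ with $t\eps_t/2-\delta_\X(\eps_t)\sim Kt^2/2$. By $2$-convexity $\eps_t=O(t)$, and the lower estimate then gives $(\eps_t-2Kt)^2=o(t^2)$. Thus $\eps_t\sim2Kt$ and $\delta_\X(\eps_t)\sim Kt^2/2$. The upper estimate follows by monotonicity.

Let $x\in S_\X$, $\xi\in J(x)$ and $\norm{y-x}=\tau$, and choose $\zeta\in S_{\X^*}$ with $\zeta(y-x)=\tau$. The conjugate of $\F$ is $\F^*=\frac1{p'}\norm\cdot^{p'}$, where $p'-1=1/m$. For $t>0$, Young's inequality gives
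\[
 \Delta^\xi(y,x)\ge t\tau-\big(\F^*(\xi+t\zeta)-\F^*(\xi)-t\zeta(x)\big)\ge t\tau-\rho_{\F^*}(t).
\]
Let $\gamma=\gamma(1/m,K)$ and $t=\tau/(\gamma K)$. By \eqref{eq:gamma} for $\X^*$ we get $\delta_\F(\tau)\ge(1-o(1))\tau^2/(2\gamma K)$. With \eqref{eq:deltaK} we conclude that, for every $\lambda>0$,
\begin{equation}\label{eq:twoconvex}
 \liminf_{\tau\to0}\frac{\delta_\F(\tau)}{\delta_\X(\lambda\tau)}\ge\frac4{\gamma(1/m,K)\,\lambda^2}\ge\frac{\min\{2,4m\}}{\lambda^2}.
\end{equation}

\emph{Claim} 4: Let $u,v\in S_\X$ with $\norm{u-v}=2\tau$, and let $r=\frac12\norm{u+v}$. We may assume $r>0$. The points $u/r$ and $v/r$ are at distance $\tau/r\ge\tau$ from their midpoint, which lies in $S_\X$. Adding their two divergences from this midpoint gives $\frac2p(r^{-p}-1)\ge2\delta_\F(\tau)$. Solve for $r$.
\end{proof}

Most of the optimality assertions are witnessed by a single plane. We obtain it by a category argument in the manner of Klee \cite{Kl}.

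\begin{prop}\label{prop:plane}
There is a uniformly convex and uniformly smooth plane $\X$, not $2$-convex, such that for all $\lambda\in(0,1)$
\[
 \limsup_{\tau\to0}\frac{\rho_\F(\tau)}{\rho_\X(\tau)}\ge2,\qquad
 \liminf_{\tau\to0}\frac{\delta_\F(\tau)}{\delta_\X(\lambda\tau)}=\Theta(\lambda),\qquad
 \liminf_{\tau\to0}\frac{\delta_\F(\tau)}{\delta_\X(\tau)}=0.
\]
\end{prop}

\begin{proof}
The norms on $\R^2$ form a complete metric space under the distance $\sup_{z\ne0}|\log(\norm z'/\norm z)|$. Clearly $\rho_\X(\tau)$ is jointly continuous in the norm and in $\tau$. So is $\delta_\X(\eps)$ for $\eps<2$. Indeed, by Lemma \ref{lem:known}(2), the moduli of two norms at distance $\log\kappa$ satisfy $1-\delta'(\eps)\le\kappa^2(1-\delta(\eps/\kappa^2))$.

For rational $\eta,\lambda\in(0,1)$ consider the three inequalities
\begin{enumerate}
\item[(a)] $\Delta^\xi(y,x)>(2-\eta)\rho_\X(\tau)$,
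\item[(b)] $\Delta^\xi(y,x)<(\Theta(\lambda)+\eta)\,\delta_\X(\lambda\tau)$,
\item[(c)] $\Delta^\xi(y,x)<\eta\,\delta_\X(\tau)$.
\end{enumerate}
For each of them, take the set of norms admitting $x\in S_\X$ and $y$, with $0<\tau=\norm{y-x}<\eta$, such that the inequality holds for every $\xi\in J(x)$. These sets are open, since a limit of norming functionals is norming. We show below that they are dense. The sets given by $\delta_\X(\eta)>0$ and by $\inf_\tau\rho_\X(\tau)/\tau<\eta$ are also open and dense, as they contain all smooth strictly convex norms.

By Baire's theorem some norm lies in all these sets. It is uniformly convex and uniformly smooth, and it satisfies the first and third relations. By \eqref{eq:twoconvex} with $\lambda=1$ it is not $2$-convex, so Claim 3 gives ``$\ge$'' in the second relation. The reverse inequality holds for rational $\lambda$, and then for all $\lambda$ because $\delta_\X$ is monotone and $\Theta$ is continuous.

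\emph{Density for} (a). Take a polygonal norm. Let $\beta$ be the largest value of $\norm{f_1-f_2}$ over pairs of unit functionals that define adjacent sides. For small $\tau$, on each ball of radius $\tau$ centred on $S_\X$ the norm equals $\frac12(f_1+f_2+|f_1-f_2|)$ for one such pair. Hence $\rho_\X(\tau)\le\beta\tau/2$. Choose a pair and $h\in S_\X$ with $(f_2-f_1)(h)=\beta$. If $x$ is interior to the side of $f_1$, then $J(x)=\{f_1\}$ and $\Delta^{f_1}(x+\tau h,x)\ge(f_2-f_1)(x+\tau h)$. The right side tends to $\beta\tau$ as $x$ approaches the common vertex. So every polygonal norm belongs to the set.

For (b) and (c), start with a strictly convex norm $|\cdot|$ and a functional $\ell$ of dual norm slightly larger than $1$. The norm $\norm\cdot_0=\max\{|\cdot|,|\ell|\}$ is close to $|\cdot|$. The segment
\[
 I=[A,B]=\{z:\ell(z)=1,\ |z|\le1\}
\]
lies on its sphere, and we may assume that $L=|B-A|<\eta$. Strict convexity gives the following.
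\begin{itemize}
\item[$(*)$] If $P\ne Q$ are unit vectors for $\norm\cdot_0$ with $\norm{P+Q}_0=2$, then $|P+Q|<2$, and $P,Q$ both lie in $I$ or both lie in $-I$.
\end{itemize}

\emph{Density for} (b). Choose $\lambda'<\lambda$ with $\Theta(\lambda')<\Theta(\lambda)+\eta$. Let $\varphi$ be the extremal function of Lemma \ref{lem:1d} for $\lambda'$ and $L$, viewed as a function on $I$ with $0$ corresponding to $A$. Affine functions on $\{\ell=1\}$ extend to linear functionals, so $\varphi$ extends to a seminorm $R$. For $\kappa>0$ let
\[
 \norm\cdot_\kappa=\max\{|\cdot|,\ |\ell|+\kappa R\},
\]
and let $\delta_\kappa$ be the modulus of convexity of this norm.

Let $P_\kappa,Q_\kappa$ attain $\delta_\kappa(\lambda'L)$, which tends to $\delta_0(\lambda'L)=0$ as $\kappa\to0$. Consider any sequence $\kappa\to0$ along which these points converge. By $(*)$, after a common change of sign the limits lie in $I$, at distance $\lambda'L$. Also by $(*)$, eventually $\norm\cdot_\kappa=\ell+\kappa R$ at the midpoint of $P_\kappa$ and $Q_\kappa$. Since $\norm\cdot_\kappa\ge\ell+\kappa R$ everywhere,
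\[
 \frac{\delta_\kappa(\lambda'L)}\kappa\ge\frac{R(P_\kappa)+R(Q_\kappa)-R(P_\kappa+Q_\kappa)}2\to1.
\]
By compactness, $\liminf_{\kappa\to0}\delta_\kappa(\lambda'L)/\kappa\ge1$.

Choose interior points $x_0,y_0$ of $I$, near $A$ and $B$ respectively, such that $\lambda|y_0-x_0|>\lambda'L$ and all kinks of $\varphi$ lie strictly between them. For small $\kappa$ we have $\norm\cdot_\kappa=\ell+\kappa R$ near both points, and this norm is differentiable at $x_0$. Put $x=x_0/\norm{x_0}_\kappa$ and $y=y_0/\norm{x_0}_\kappa$. Then $D(\norm y_\kappa)=O(\kappa^2)$. Since $\varphi$ is affine between $A$ and $x_0$, we have
\[
 N^{j(x)}(y)\le\kappa\big(\varphi(L)-\varphi(0)-L\varphi'_+(0)\big)=\kappa\Theta(\lambda').
\]
Finally $\lambda\norm{y-x}_\kappa>\lambda'L$ for small $\kappa$. So (b) holds for all small $\kappa$.

\emph{Density for} (c). We show that $\norm\cdot_0$ belongs to the set. Fix $Z$ with $|Z|=1<\ell(Z)$. If $\norm P_0\le1$, the segment $[P,Z]$ meets $I$ within distance $c(1-\ell(P))$ of $P$, with $c$ independent of $P$. Let $P,Q$ attain $\delta_0(L+u)$. By $(*)$ and compactness, for small $u>0$ we have $\norm{P+Q}_0=\ell(P+Q)$ after a common change of sign. Hence
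\[
 L+u\le L+c\,(2-\ell(P+Q))=L+2c\,\delta_0(L+u).
\]
Let $e$ be a unit functional for $\norm\cdot_0$ with $e(B-A)=L$. Exchanging $A$ and $B$ and negating $e$ if necessary, we may assume $e(B)\ne0$. Put $y=(1+t)B$, where $t$ is small and has the sign of $e(B)$. Then $\norm{y-A}_0\ge L+te(B)$, so $\delta_0(\norm{y-A}_0)\ge te(B)/(2c)$. On the other hand, $\Delta^\ell(y,x)=D(1+t)=O(t^2)$ for every $x\in I$. Fix a small $t$, and then take an interior point $x$ of $I$ close to $A$. There $J(x)=\{\ell\}$, and (c) holds.
\end{proof}

\begin{proof}[Proof of optimality in Theorem \ref{thm:main}]
In a Hilbert space, $y=(1+\tau)x$ gives $\Delta^{j(x)}(y,x)\sim m\tau^2/2$, while $\rho_\X(\tau)\sim\tau^2/2$ and $\delta_\X(\lambda\tau)\sim\lambda^2\tau^2/8$. So the constant in Claim 1 is at least $m$, and a constant that works in \eqref{eq:lower} for all $\lambda<1$ is at most $4m$. The remaining assertions on Claims 1 and 3 follow from Proposition \ref{prop:plane}, since $\Theta(\lambda)\to2$ as $\lambda\to1$.

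For Claims 2 and 4, recall that $K(\ell_q)=q-1$ for $q\ge2$. Apply \eqref{eq:gamma} to $\ell_q$, and \eqref{eq:twoconvex} with $\lambda=2$ to $\ell_{q'}$. Both $\gamma(m,q-1)$ and $\gamma(1/m,q-1)$ tend to $1$ as $q\to\infty$.
\end{proof}

\begin{rem}
Taking $\lambda=1/C'$ in Claim 3 shows that the lower bound in \eqref{eq:sprung} holds near $0$ in every space if $C'>\max\{1,1/(4m)\}$. It fails in Hilbert space if $C'<1/(4m)$, and in the plane of Proposition \ref{prop:plane} if $C'\le1$.

Claim 2 removes the additive error from the first converse in \cite{Sp}. The preprint version of that converse is printed with a factor $p^{1/p-1}$, but its proof gives the factor $1$.

Let $\phi$ be convex and nondecreasing with $\phi(1+u)=\phi(1)+u+\frac m2u^2+o(u^2)$, $m>0$. Replacing $\F$ by $\phi(\norm\cdot)$ changes $D$ in \eqref{eq:split} only by a factor $1+o(1)$. So Claims 1 and 3 and their optimality carry over to $\phi(\norm\cdot)$, with $p=m+1$.
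\end{rem}

As in \cite[Remark 4.2]{Sp}, the term $o(1)$ in Claim 1 may depend on the space. For $p>2$ this is unavoidable. To see this, consider the uniform constant
\[
 \Gamma_p=\limsup_{\tau\to0}\ \sup_\X\frac{\rho_\F(\tau)}{\rho_\X(\tau)}.
\]
The estimate \eqref{eq:crude} gives $\Gamma_p\le p+1$. We improve this for every $p$ and find the exact value for $p\ge30$; for $p<30$ we leave the exact value open. The extremal spaces are regular polygons, which are known to share some values of their moduli with Hilbert space \cite{AB}.

\begin{prop}\label{prop:uniform}
We have $\Gamma_p\le\frac{p+3}2$ for $p\le3$ and $\Gamma_p\le p-1+\frac2{p-1}$ for $p\ge3$. For $p\ge2$ we have
\[
 \Gamma_p\ge p-1+\frac1{p-1},
\]
with equality for $p\ge30$.
\end{prop}

\begin{proof}
\emph{Upper bounds.} Choose $\tau_k\to0$, spaces with moduli of smoothness $\rho_k$, unit vectors $x_k,h_k$ and $\xi_k\in J(x_k)$ such that $\Delta^{\xi_k}(x_k+\tau_kh_k,x_k)/\rho_k(\tau_k)\to\Gamma_p$. Passing to a subspace does not increase $\rho_k$, so we may take the spaces to be planes. Identify them with $\R^2$ by means of Auerbach bases. Along a subsequence the norms converge to a norm, $(x_k,h_k,\xi_k)\to(x,h,\xi)$ with $\xi\in J(x)$, and $2\rho_k(\tau_k)/\tau_k^2\to K\in[1,\infty]$.

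If $K=\infty$, then \eqref{eq:crude} gives $\Gamma_p\le2$. Otherwise the limit norm satisfies \eqref{eq:K} by Lemma \ref{lem:second}. Let $a=a(x,h)$ and $s=s(x,h)=\norm{h-vx}$. By \eqref{eq:sym} we have $\norm{x_k+\tau_kh_k}_k=1+(a+o(1))\tau_k$. If $s<1$, then homogeneity, \eqref{eq:sym} and the convexity of $\rho_k$ give
\[
 N^{\xi_k}(x_k+\tau_kh_k)\le2(1+v\tau_k)\,\rho_k\Big(\frac{\tau_k\norm{h_k-vx_k}_k}{1+v\tau_k}\Big)\le(2s+o(1))\rho_k(\tau_k).
\]
For $s=1$ the resulting bound is immediate from \eqref{eq:sym}. Thus
\[
 \Gamma_p\le ma^2/K+2s.
\]
By \eqref{eq:outer} this is at most $m(1-s^2/2)+2s$. Maximizing over $s\in[0,1]$ gives the first two bounds.

Now let $m\ge29$, and suppose that $a^2/K+2s/m>1+1/m^2$. Then $\eta:=1-1/K<2s/m$ and $a^2>1-2s/m$. In particular $K<29/27$, so $4K(2K+1)<14$, and \eqref{eq:linear} gives $a^2+s^2\le1+14\eta s$. Since $a^2/K=a^2-\eta a^2$, we obtain
\[
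 \Big(s-\frac1m\Big)^2<\eta(14s-a^2)\le\frac{2s}m\Big(14s-1+\frac{2s}m\Big).
\]
This implies $1<28/m+4/m^2$, which is false for $m\ge29$. Hence $\Gamma_p\le m+1/m$.

\emph{Lower bound.} Let $\alpha=\pi/(2n)$ with $n$ large, $\tau=\tan\alpha$, and $e_k=(\cos k\alpha,\sin k\alpha)$. Equip $\R^2$ with the norm $\norm z=\max_k\langle e_k,z\rangle$. Its dual ball is the regular $4n$-gon with vertices $e_k$, and
\[
 1+\rho_\X(\tau)=\max_{|k-l|\le2n}\tfrac12\big(\norm{e_k+e_l}_*+\tau\norm{e_k-e_l}_*\big).
\]
Put $\beta=|k-l|\alpha/2$. If $k-l$ is even, both $e_k\pm e_l$ are multiples of vertices, and the expression equals $\cos(\beta-\alpha)/\cos\alpha$. If $k-l$ is odd, they are multiples of midpoints of sides, and this value is divided by $\cos(\alpha/2)$. In that case $|\beta-\alpha|\ge\alpha/2$. So $\rho_\X(\tau)\le1/\cos\alpha-1\le\tau^2/2$.

Let $x$ be the vertex with $\langle e_0,x\rangle=\langle e_1,x\rangle=1$, and let $\xi=e_0$. Let $h\in S_\X$ have direction $(\sqrt{1-b^2},b)$, where $b=1/m\le1$. As $n\to\infty$,
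\[
 N^\xi(x+\tau h)\ge\tau\langle e_1-e_0,h\rangle=(b+o(1))\tau^2,
\]
and $\norm{x+\tau h}=1+(\sqrt{1-b^2}+o(1))\tau$ by \eqref{eq:sym}. Now \eqref{eq:split} gives $\Gamma_p\ge m(1-b^2)+2b=m+1/m$.
\end{proof}

We close with the bounds for arbitrary base points. The second part is elementary. It replaces the factor $1/3$ in the global lower bound of \cite[Corollary 4.5]{Sp} by any $\lambda<1$.

\begin{cor}
Let $p>1$, $\eta>0$ and $0<\lambda<1$. For every $\X$ there is $\bar\tau>0$ such that
\[
 \min\{2,4(p-1)\}\,\delta_\X(\lambda\tau)\le\frac{\Delta^\xi(y,x)}{\norm x^p}\le\big(\max\{2,p-1\}+\eta\big)\rho_\X(\tau)
\]
whenever $x\ne0$, $\xi\in\partial\F(x)$ and $\tau=\norm{y-x}/\norm x\le\bar\tau$. Moreover there is $c>0$, depending only on $p$ and $\lambda$, such that for all $x\ne0$ and all $y$
\[
 \Delta^\xi(y,x)\ge c\,M^p\,\delta_\X\Big(\frac{\lambda\norm{x-y}}M\Big),\qquad M=\max\{\norm x,\norm y\}.
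\]
For $\lambda>1$ no such $c$ exists.
\end{cor}

\begin{proof}
The first part is Theorem \ref{thm:main} after scaling, and the last assertion follows from Proposition \ref{prop:plane}. For the global bound let $M=1$, $\eps=\norm{x-y}$ and $u=|\norm x-\norm y|$, and denote normalized vectors by hats. As in \eqref{eq:split}, $\Delta^\xi(y,x)$ is the sum of $\norm x^{p-1}N^{\hat\xi}(y)$ and the divergence of $r\mapsto r^p/p$ from $\norm x$ to $\norm y$. By Taylor's theorem and compactness, the latter is at least $c_pu^2$ with $c_p>0$.

If $u\ge(1-\lambda)\eps/4$, the bound follows from $\delta_\X(\lambda\eps)\le\eps^2/4$. Otherwise $\norm x,\norm y\ge1/2$ and $\norm{\hat x-\hat y}\ge\eps-u\ge\lambda\eps$. In this case it follows from $N^{\hat\xi}(\hat y)\ge2-\norm{\hat x+\hat y}\ge2\delta_\X(\lambda\eps)$.
\end{proof}

\end{document}
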